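# Weakest Precise Preconditions for Finite-State Pure Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gradual Viper, a recursive pure function may carry the precondition `?`, which leaves ownership of the fields it reads to be settled at run time. We ask when this `?` can be replaced by a precise precondition without turning away any safe call. We answer the question for *traversals*, which are finite-state recursive functions that branch only on null tests. Precise preconditions may use recursive predicates, unfolding expressions and arbitrary pure functions. We assume full permissions, isorecursive left-to-right framing, and no ghost state or ghost arguments.

Exactly one of three things happens. The weakest precise precondition can be written with ordinary predicates; or it exists but needs predicates and pure functions defined in terms of each other; or it does not exist. We characterize the three cases by the traversal's language of access paths and decide between them in polynomial time. Summing a list is in the first case, summing the objects that a list refers to is in the second, and summing two lists is in the third.

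## 1 Introduction

Verifiers based on implicit dynamic frames (IDF) [16] let a specification read a field only if it owns that field. A recursive predicate packages the ownership of an unbounded structure. An *unfolding expression* opens such a package for the duration of one expression, and a *pure function* computes over the fields granted by its precondition. Gradual verification [1, 19, 20] lets a developer write `?` for the part of a specification that has not been worked out yet. Torek et al. [18] formalize both constructs in the gradual setting, and use essentially the function `sum` of Figure 1 as their example of recursion under an imprecise precondition.

```
function sum(o: Ref): Int            requires ?
  { o == null ? 0 : o.val + sum(o.next) }

function value(o: Ref): Int          requires ?
  { o == null ? 0 : o.val }
function total(o: Ref): Int          requires ?
  { o == null ? 0 : value(o.elem) + total(o.next) }

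function both(x: Ref, x': Ref): Int  requires ?
  { sum(x) + sum(x') }
```
*Figure 1. The traversals `sum`, `total` and `both`, one from each class.*

A developer moving toward full static verification must eventually replace each `?`. It is easy to find a precise precondition that suffices, by declaring the input to be a tree. That choice can break callers that worked before. It forbids calling `total` on a list that refers to some object twice, or `both` on lists with a common tail. The gradual guarantee offers no protection, since it concerns losing precision. We therefore ask: *which imprecise pure functions have a weakest precise precondition, and which constructs does it need?*

For `sum`, the usual list predicate is weakest. For `total`, the predicate in Figure 2 is weakest. It calls a function whose precondition is that same predicate, and we prove that such a cycle cannot be avoided. For `both`, every sufficient precise precondition rejects some safe call.

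```
predicate Bag(o: Ref) {
  if o == null then true else
    acc(o.next) * Bag(o.next) * acc(o.elem) *
    (if o.elem == null || has(o.next, o.elem)
     then true else acc(o.elem.val)) }

function has(o: Ref, p: Ref): Bool   requires Bag(o)
  { o == null ? false :
      unfolding Bag(o) in (o.elem == p || has(o.next, p)) }
```
*Figure 2. The weakest precise precondition of `total`.*

For finite-state traversals that branch only on null tests, and for the full-permission, ghost-free, isorecursively framed specifications of Section 2, this paper contributes:

- A characterization of the traversals that have a weakest precise precondition, with a construction of it (Theorem 1).
- A characterization of those for which no mutual recursion between predicates and functions is needed. For these, the precondition needs neither functions nor unfolding expressions (Theorem 2).
- A polynomial-time algorithm for both characterizations (Theorem 3).

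The impossibility proofs allow specifications to perform arbitrary computations on unbounded integers. They also allow a precondition to demand more permissions than the traversal needs.

## 2 Precise Specifications in Viper

### 2.1 Ownership & Predicates

We use the precise fragment of the language of [18], with the conditional expressions that appear in its examples:

```
e ::= l | x | e.f | e ⊕ e | !e | e && e | e || e | e ? e : e
    | g(ē) | unfolding p(ē) in e
φ ::= e | acc(e.f) | p(ē) | φ * φ | if e then φ else φ
```

As in Viper [12], there is one reference type and every location has every field. There are finitely many fields, each holding references or integers. Their *default* values are `null` and 0. The only reference literal is `null`, and the only operator on references is equality. A *cell* is a pair (ℓ, f) of a location and a field. A state consists of a heap H mapping cells to values, a set α of owned cells, and an environment ρ.

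A *specification* is a formula together with finitely many predicate and function definitions, none containing `?`. As a precondition, the formula may mention only the parameters of the function it guards. Its predicates and functions may have any parameters. We treat the formula as the body of one more predicate, which nothing else mentions.

The *dependency graph* has an edge from each predicate or function to every symbol in its definition, including its precondition. A specification is *stratified* if no strongly connected component contains both a predicate and a function. It is *plain* if it has no function calls and no unfolding expressions.

### 2.2 Representation

The *run* of a specification on (H, ρ) processes formulas from left to right.

- An expression is evaluated, and the run aborts if it is false. As in [18], an unfolding expression evaluates to its inner expression and a call evaluates the function body.
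- `acc(e.f)` *claims* a cell. The run aborts if e is null or the cell has already been claimed.
- A conditional runs the selected branch.
- `p(ē)` opens an *activation* of p, which runs the body of p on the given arguments.

The run *succeeds* if it finishes without aborting. By induction on the assertion rules of [18], the state (H, α, ρ) satisfies the specification exactly when the run succeeds and claims only cells of α.

Activations form a tree. Something happens *within* A if A or a descendant of A does it. A read made while evaluating an expression in the body of A, even inside a function call, is a read *by* A.

### 2.3 Framing

An activation *holds* the cells that its own body has claimed so far and its finished children. These are its *chunks*. Each expression of the body is evaluated starting from those chunks, subject to three conditions.

- **(W1)** Reading a cell requires it to be a current chunk.
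- **(W2)** `unfolding p(ē) in e` requires a current chunk that is an activation of p with those arguments. While e is evaluated, that chunk is replaced by the chunks it holds.
- **(W3)** A call requires the function's precondition to be met by the current chunks. The body is evaluated with just the cells and predicate instances that the precondition lists.

These conditions do not influence the run. A specification is *well-framed* if no run violates them. This is a semantic form of Viper's left-to-right isorecursive framing discipline [12, 17], with no limit on the power of the prover. **From here on, "specification" means "well-framed specification".**

The appendix of [18] also has an order-insensitive, equirecursive definition of self-framing. That definition permits a predicate body to call a function that requires the very instance being defined. Our lower bounds concern (W1)–(W3) and are not claimed for that definition.

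## 3 Imprecise Traversals in Gradual Viper

### 3.1 Representation

A *traversal* is a function with reference parameters whose body is a sum of calls g(x), with x a parameter, to mutually recursive helpers of the form

```
function g(o: Ref): Int requires ? { o == null ? c : E }
```

Here c is a constant, and E is a sum of constants, integer fields `o.f` and helper calls `g'(o.f)`. Addition could be replaced by any total operation that evaluates all its operands.

A *path* is a word x f₁…fₙ consisting of a parameter followed by fields. It is a *reference path* if it contains no integer field. The helpers are the states of a nondeterministic automaton in which every state accepts:

- a call g(x) gives an x-transition from an initial state to g;
- a call `g'(o.f)` in g gives an f-transition from g to g′;
- an integer read `o.f` in g gives an f-transition from g to a sink.

The *language* K of the traversal is the set of paths accepted. It is regular and closed under nonempty prefixes. We write K/c = {y : yc ∈ K} for a field c.

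Given (H, ρ), put val(x) = ρ(x). A path wf is *live* if val(w) is a location. Its cell is then (val(w), f), and val(wf) is the content of that cell. Otherwise val(wf) is the default value. The traversal terminates exactly when K has finitely many live paths. Their cells form its *footprint*, which is the exact footprint of the call in the sense of [18]. A state is *safe* if the traversal terminates and its footprint is owned.

A specification over the parameters of the traversal is:

- *sufficient* if every state satisfying it is safe;
- *exact* if the states satisfying it are precisely the safe ones;
- *weakest* if it is sufficient and is implied by every sufficient specification;
- a *cover* if it is sufficient and its run succeeds whenever the traversal terminates.

Every exact specification is a cover. A cover may also demand cells outside the footprint.

### 3.2 Thin Languages

The function `sum` never reads a cell twice, since returning to a node would make it loop forever. The following condition generalizes this.

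**Definition 1.** K is *thin* if for every field c there are words u and v such that all but finitely many elements of K/c lie in uv\*.

### 3.3 Combs

Consider the run of `Bag` on a three-node list whose elements are a, b, a. On the way down it claims only the `next` cells, which cannot coincide. On the way up, the third activation claims `a.val` and the second claims `b.val`. The first asks its child about a, and does not claim `a.val` again. Every claim that might repeat is postponed until the activation making it can inspect all earlier claims of that field.

A *ray* is an infinite word whose nonempty prefixes all lie in K. A field is *recurrent* on a ray if it occurs there infinitely often. Our first condition is:

- **(C1)** No field is recurrent on two distinct rays.

Under (C1) there are finitely many rays π₁, …, π_k (Lemma 1). For every large enough L they can be written as πᵢ = uᵢvᵢ^ω, where the uᵢ are distinct words of length L and each vᵢ is primitive, that is, not a proper power. This divides K into three parts:

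- the *spine paths* of πᵢ are its prefixes longer than uᵢ;
- the *hairs* of πᵢ are the other paths of K that properly extend uᵢ;
- the *head* is the finite set of remaining paths.

The other two conditions are:

- **(C2)** No field occurs twice in any vᵢ.
- **(C3)** The following graph has no cycle, including loops. There is an edge i → j when infinitely many hairs of πᵢ end in a field recurrent on πⱼ.

Increasing L rotates the vᵢ and moves finitely many paths into the head, so these conditions do not depend on L.

**Definition 2.** K is a *comb* if it satisfies (C1), (C2) and (C3).

## 4 Trichotomy

Fix a traversal with language K. Specifications are those of Section 2: they are well-framed, use full permissions, and have no ghost arguments.

**Theorem 1 (Existence).** *The following are equivalent.*

1. *K is a comb.*
2. *The traversal has an exact specification.*
3. *The traversal has a weakest specification.*
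4. *The traversal has a cover.*

**Theorem 2 (Stratification).** *The following are equivalent.*

1. *K is thin.*
2. *The traversal has a plain exact specification.*
3. *The traversal has a stratified cover.*

**Theorem 3 (Decidability).** *Whether K is thin, and whether it is a comb, can be decided in time polynomial in the size of the traversal.*

In particular, thin languages are combs, so there are three classes. In the following examples, K consists of the nonempty prefixes of the words shown.

| Paths | Class | Weakest precise precondition |
|---|---|---|
| `x next* val` (`sum`) | thin | plain |
| `x next* elem val` (`total`) | comb, not thin | exists, never stratified |
| `x a* + x' b* a` | comb, not thin | exists, never stratified |
| `(x + x') next* val` (`both`) | fails (C1) | none |
| `x (left + right)*` | fails (C1) | none |
| `x (a a b)*` | fails (C2) | none |
| `x a* b + x' b* a` | fails (C3) | none |

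The proofs are in the appendices. The construction for combs descends along all the spines, in an order supplied by (C3), and claims the hairs on the way back.

Both lower bounds start from a merging lemma. If a run claims the same field of two locations, and no activation has seen both, then identifying them makes the run abort. When K is not a comb, we exhibit such a pair in which only a bounded number of activations could have connected the two. When the specification is stratified and K is not thin, quadratically many pairs need to be seen together, but only linearly many can be seen in time.

The heaps used in these arguments are simple. All their integer fields are 0, and in their reachable part at most one location has two incoming references. The lower bounds therefore also apply to any function that behaves like the traversal on heaps with zero data, such as an exhaustive search for a nonzero key.

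## 5 Related Work

Torek et al. [18] supply the language studied here, extending Zimmerman et al. [20]. Following Gupta [4], they remark that doing without unfolding expressions can cost extra parameters or ghost code. They do not study which imprecise preconditions have precise equivalents. In gradual typing, Migeed and Palsberg [10] study decision problems for migration. Phipps-Costin et al. [15] point out that migration can restrict the contexts in which a program works. Our question is an ownership counterpart of that concern.

Parkinson and Summers [14] relate IDF to separation logic, and Summers and Drossopoulou [17] relate isorecursive and equirecursive semantics. Jost and Summers [8] translate VeriFast predicates into IDF predicates with heap-dependent functions. The accessors of Appendix B.3 follow their idea of deriving getter functions from a predicate body.

It is well known that recursive predicates handle sharing poorly. This motivates reasoning with overlapping conjunction [5] and quantified permissions [11]. The closest inexpressibility results that we know are the treewidth arguments of Iosif, Rogalewicz and Šimáček [6] and of Iosif and Zuleger [7]. They rely on a predicate instance communicating with its context through boundedly many parameters. We use that idea for information passed *into* an instance. It fails in the other direction here, because a pure function can inspect and compare all locations in a finished instance. Our lower bounds allow such functions, and use the order of claims to obtain exact boundaries.

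Frame Logic [13] has an operator that denotes the footprint of a formula directly, and Dohrau et al. [3] infer permission preconditions for array programs. Neither setting confines footprints to recursive predicates. Martens et al. [9] prove a trichotomy for regular path queries without repeated edges. Theirs concerns evaluation complexity and has different classes.

## 6 Future Work

Our characterization covers functions whose control depends only on null tests. Tests on data can make two paths mutually exclusive, as in a search tree, so a general classification would need a richer invariant than K.

The lower bounds do not cover fractional permissions [2], quantified permissions or ghost arguments. Torek et al. list the first two as future extensions of the formalization of Gradual Viper. Theorem 1 identifies the traversals for which some extension is necessary if no caller is to be lost.

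We prove that the constructed specifications are well-framed and exact. We have not studied their size, or how readily an automated verifier proves clients against them.

## 7 Conclusion

With full permissions, isorecursive framing and no ghost state, a traversal's imprecise precondition has a weakest precise replacement exactly when its path language is a comb. Ordinary predicates suffice exactly when the language is thin. Between these two classes, predicates and pure functions must be defined in terms of each other.

## A Cross-cutting Lemmas

Fix a deterministic automaton for K with m states, and write δ(w) for the state reached on w. If w and ws lie in K, s is nonempty and δ(w) = δ(ws), then ws^ω is a ray. A word *lies on* a ray if it is a prefix of it.

**Lemma 1 (Shape).**

(a) *A path of K is at most m letters longer than its longest prefix on a ray, taken to be empty if there is none.*

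(b) *Under (C1) there are finitely many rays, they have the form stated in Section 3.3, and the head is finite.*

*Proof.* (a) Otherwise two of the longer prefixes reach the same state, so they lie on a ray.

(b) Every ray has a recurrent field, so there are at most as many rays as fields. Among the prefixes of a ray π that lie on no other ray, two, say w and ws, reach the same state. Then ws^ω is a ray through w, so it equals π. Take L beyond all preperiods and all points where two rays diverge, and take primitive periods. By (a), head paths have length at most L + m. ∎

Two distinct paths are *locked* if they have the form y and ys with ys^ω a ray. Under (C1), a *class* is the set of prefixes of one ray πᵢ that have length at least L and a given length modulo |vᵢ|.

**Lemma 2 (Locked paths).**

(a) *If the traversal terminates, two locked paths do not have the same location as their value.*

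(b) *Under (C1), two distinct paths that belong to classes are locked exactly when they belong to the same class.*

(c) *K is thin exactly when (C1) holds and each infinite K/c has all but finitely many of its elements in one class.*

*Proof.* (a) Otherwise all the paths ys, yss, … are live.

(b) Paths in classes of different rays extend different words uᵢ, so neither is a prefix of the other. Let y and ys lie on πᵢ, with |y| ≥ L. The only ray through y is πᵢ, so they are locked exactly when ys^ω = πᵢ. As vᵢ is primitive, this holds exactly when |vᵢ| divides |s|.

(c) Each class has the form uv\*, which gives one direction. For the other, let K be thin, and let K/c be infinite with almost all its elements in uv\*. Then uv^ω is a ray and the elements of uv\* are pairwise locked. If c is recurrent on a ray π, then infinitely many prefixes of π lie in K/c, so π = uv^ω. This proves (C1). By (b), the long elements of uv\* lie in one class. ∎

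**Lemma 3 (Visibility).**

(a) *Every cell read by an activation A was claimed earlier within A.*

(b) *For a stratified specification there is a constant M with the following property. For every activation B of a successful run, at most M activations among B and its ancestors read any cell claimed within B.*

*Proof.* (a) Evaluation starts with the chunks of A. Condition (W2) replaces a finished activation by its own chunks, and (W3) only discards chunks. Now apply (W1).

(b) Call two activations *peers* if their predicates lie in the same strongly connected component. Let ν bound the nesting depth of unfolding expressions in predicate bodies.

When A reads a cell claimed by a descendant B′, every activation below A on the path to B′ is currently unfolded. A function called from the body of A cannot receive a peer of A. If it did, its precondition would place it in the same component, contrary to stratification. Nor can it reach a peer by unfolding, because within A all descendants of a non-peer are non-peers. So the peers of A on this path are unfolded by expressions in the body of A itself, and there are at most ν of them.

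Hence, if A is B or an ancestor of B and reads a cell claimed within B, then A is among the last ν + 1 activations of its component on the path to B. Take M to be ν + 1 times the number of predicates. ∎

## B Constructions

### B.1 The Head

A *table* τ is a list of triples (e, f, e′). Each records that, unless e is null, the cell (e, f) has been claimed and contains e′. Let (e₁, f, e₁′), …, (eₙ, f, eₙ′) be the entries for f, and let ψ map expressions to formulas. We abbreviate:

```
take_τ(e, f, ψ) =
  if e == null then ψ(default) else
  if e == e₁ then ψ(e₁′) else … if e == eₙ then ψ(eₙ′) else
  acc(e.f) * ψ(e.f)
```

Let K₀ ⊆ K be finite and closed under nonempty prefixes. Start with the empty table, and put e_x = x for each parameter. Process the paths wf of K₀ in order of length. For each, write take_τ(e_w, f, ψ), where ψ(e′) sets e_wf = e′, appends (e_w, f, e′) to τ, and continues with the next path. At the end, place a formula Θ over the expressions ē = (e_w : w ∈ K₀). Call the result head(K₀, Θ).

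By induction over the paths, its run reaches Θ without aborting. At that point it has claimed exactly the cells of the live paths of K₀, which we call the *head cells*, and each e_w evaluates to val(w). Every read follows the corresponding claim, so (W1) holds.

The predicates below receive ē in extra parameters d̄ = (d_w : w ∈ K₀). They use the table τ₀ consisting of the triples (d_w, f, d_wf) for wf ∈ K₀.

**Lemma 4.** *A specification is weakest if and only if it is exact.*

*Proof.* An exact specification is clearly weakest. For the converse, it is enough to show that each safe state satisfies some sufficient specification. Let N ≥ 1 bound the lengths of its live paths in K, and let K₀ consist of the paths of K of length at most N. Let Θ assert `e_w == null` for each w of length N that has a proper extension in K. Then head(K₀, Θ) is sufficient and holds in that state. ∎

### B.2 Thin Languages

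**Lemma 5.** *If K is thin, the traversal has a plain exact specification.*

*Proof.* By Lemma 2, choose L so that, for every c, the elements of K/c of length at least L are pairwise locked. Let K₀ consist of the paths of K of length at most L. For each state q reached by a reference path of K, define

```
Walk_q(o, d̄) = if o == null then true else
                 ⊛_f take_τ₀(o, f, e ↦ Walk_δ(q,f)(e, d̄))
```

Here ⊛ is the finite separating conjunction over the fields f accepted from q. For an integer field, `true` replaces the recursive instance. Let Θ be the separating conjunction of Walk_δ(w)(e_w, ē) over the reference paths w ∈ K of length L. The specification head(K₀, Θ) is plain and well-framed.

A successful run performs one take for each live path of K longer than L, and claims that path's cell unless it is a head cell. So success implies termination, and the claims are then exactly the footprint.

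Conversely, suppose the traversal terminates. By Lemma 2(a) and the choice of L, distinct live paths of K longer than L have distinct cells. The run therefore never aborts, and it is finite. ∎

### B.3 Accessors

For a formula φ and a field f, define expressions own_f[φ](o) and get_f[φ](o) by recursion on φ. We omit the argument o on the right.

```
φ                       own_f[φ](o)                get_f[φ](o)
acc(e.f)                e == o                     e.f
e, or acc(e.f′), f′≠f   false                      default
p(ē)                    own_{p,f}(ē, o)            get_{p,f}(ē, o)
φ₁ * φ₂                 own_f[φ₁] || own_f[φ₂]     own_f[φ₁] ? get_f[φ₁] : get_f[φ₂]
if e then φ₁ else φ₂    e ? own_f[φ₁] : own_f[φ₂]  e ? get_f[φ₁] : get_f[φ₂]
```

For a predicate p(x̄) with body φ, declare

```
function own_{p,f}(x̄, o) requires p(x̄) { unfolding p(x̄) in own_f[φ](o) }
function get_{p,f}(x̄, o) requires p(x̄) { unfolding p(x̄) in get_f[φ](o) }
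```

The body φ may itself call these functions.

**Lemma 6.** *Suppose φ has been run to completion without violating (W1)–(W3). Evaluate own_f[φ](o) and get_f[φ](o) with at least the chunks held at that point. Both terminate and respect (W1)–(W3). The first is true exactly when the run of φ claimed (o, f), and in that case the second equals H(o, f).*

*Proof.* By induction on the run of φ. Every expression copied from φ and evaluated here was evaluated in that run, with a subset of the present chunks. It therefore terminates with the same value and respects the conditions.

For `acc(e.f)`, the cell is a current chunk. For `p(ē)`, the finished activation is a current chunk, so the call and the unfolding are permitted. The induction hypothesis then applies to the run of its body. The other cases follow directly from the definition. ∎

Let own⁺_f[φ](o) and get⁺_f[φ](o) first compare o with the entries for f in τ₀, and use the accessors if none matches.

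Let S be a finite set of nonempty field words, closed under nonempty prefixes and listed by length as w₁f₁, …, wₙfₙ. Put φ₀ = φ and E(ε) = o, and define

```
φⱼ      = φⱼ₋₁ * (if E(wⱼ) == null || own⁺_fⱼ[φⱼ₋₁](E(wⱼ))
                  then true else acc(E(wⱼ).fⱼ))
E(wⱼfⱼ) = E(wⱼ) == null ? default : get⁺_fⱼ[φⱼ](E(wⱼ))
```

Write extend(φ, o, S) for φₙ. By Lemma 6 and induction on j, it runs φ and then follows each word of S from o, respecting (W1)–(W3). It claims each cell it meets unless that cell is a head cell or has been claimed since the start of φ.

### B.4 Combs

**Lemma 7.** *If K is a comb, the traversal has an exact specification.*

*Proof.* By (C3), number the rays so that every edge i → j has i < j. Enlarge L until no hair of πᵢ ends in a field recurrent on πⱼ for any j ≤ i. Let K₀ be the head.

For a prefix y of πᵢ with |y| ≥ L, let a_y be the next letter of πᵢ. Let S_y be the set of nonempty words w that do not begin with a_y and satisfy yw ∈ K. It is finite by Lemma 1(a). The hairs of πᵢ are exactly the paths yw obtained in this way.

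The triple (i, |y| mod |vᵢ|, δ(y)) determines a_y, S_y and the triple of ya_y. Identifying indices with equal triples, we obtain finitely many predicates:

```
Comb_y(o, d̄) = if o == null then Nextᵢ else
   take_τ₀(o, a_y, e ↦ extend(Comb_{y a_y}(e, d̄), o, S_y))

Nextᵢ = Comb_{uᵢ₊₁}(d_{uᵢ₊₁}, d̄)  for i < k,       Next_k = true
```

The specification is head(K₀, Θ), where Θ = Comb_{u₁}(e_{u₁}, ē), or Θ = `true` if there are no rays. Its activations form a chain. The run descends along π₁, …, π_k in turn, and then ascends.

If the traversal diverges, König's lemma gives a ray that never reaches null. The descent then cannot finish, so the run does not succeed. Suppose now that the traversal terminates.

*Descent.* The run claims the cell of each live spine path, unless it is a head cell. Two distinct spine paths ya and y′a with the same last field belong to the same ray by (C1). By (C2), y and y′ belong to the same class. By Lemma 2, the two cells differ. So the descent does not abort.

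*Ascent.* Consider a live hair of πᵢ that ends in f. Each earlier claim is of one of three kinds:

- a head cell;
- a spine cell claimed by the current activation or one of its ancestors;
- a cell claimed since the current extend began.

Cells of the second kind belong to rays πⱼ with j ≤ i, so their field is not f. Cells of the other two kinds are detected by extend. The hair's cell is therefore claimed exactly when it has not been claimed before.

Thus the run succeeds and claims exactly the footprint. In every run, the reads made by take follow their claims, and all other reads and calls are covered by Lemma 6. So the specification is well-framed. ∎

## C Lower Bounds

Fix a cover. Let r bound the arities of its predicates. An activation *uses* a location if its own body claims a cell of that location or passes it to a child. Bodies are finite, so some constant h bounds the number of locations that any activation uses.

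An activation *knows* a location at a given moment if the location is one of its arguments, or if it has by then read a cell containing that location. Every reference value computed by an activation is null or known to it.

### C.1 Merging

Regard reference paths as locations, and put ρ(x) = x for each parameter. Let U be a finite set of reference paths closed under nonempty prefixes. Its *tree heap* has H(w, f) = wf when wf ∈ U, and default values elsewhere. A location wf ∈ U is called *inner*. It is stored in exactly one cell, in(wf) = (w, f).

The traversal terminates on a tree heap, so the run of the cover succeeds and claims each cell at most once. By sufficiency, it claims (y, c) whenever y ∈ U and yc ∈ K.

**Lemma 8 (Origin).** *On a tree heap, suppose an activation within B knows an inner location y. Then y is an argument of B, or in(y) has already been claimed within B.*

*Proof.* If y is an argument of an activation, its parent knows y. Move upward until reaching either B or an activation that does not have y as an argument. Unless y is an argument of B, the activation reached has read in(y). Apply Lemma 3(a). ∎

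The top activation has no inner arguments. In particular, no activation knows y before in(y) is claimed.

**Lemma 9 (Merging).** *On a tree heap H, let y and z be distinct inner locations that are not locked. By the time the run has claimed both (y, c) and (z, c), some activation knows both y and z.*

*Proof.* Suppose not. Let t be the first moment at which, for some field, the cells of both y and z have been claimed. By symmetry, assume that z is not a prefix of y. Let μ map z to y and fix all other values. Define a heap H′ by

- H′(y, f) = μ(H(z, f)) if (z, f) is claimed before t;
- H′(ℓ, f) = μ(H(ℓ, f)) in all other cases.

By the choice of t, every cell (ℓ, f) claimed before t satisfies H′(μ(ℓ), f) = μ(H(ℓ, f)). These cells also have distinct images under μ.

Up to t, the run on H′ is the image under μ of the run on H. This follows by induction on the steps:

- Every read is of a cell claimed earlier, so its result is mapped by μ.
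- Every comparison of references involves only null and locations known to one activation. The map μ is injective on these, so the outcome is unchanged.
- No claim before t becomes a repetition.

The claim at t does become a repetition, so the run on H′ aborts.

It remains to show that the traversal terminates on H′, which contradicts the definition of a cover. The reachable part of H′ is a subgraph of the finite forest H with y and z identified. If y is not a prefix of z, this graph is acyclic. If z = ys, its only infinite walk from a parameter is labelled ys^ω. This word is not a ray, because y and z are not locked. In both cases König's lemma shows that K has finitely many live paths. ∎

### C.2 Languages That Are Not Combs

**Lemma 10 (Obstruction).** *Suppose K is not a comb. Then there is a set T ⊆ K of reference paths, closed under nonempty prefixes, whose set Π of infinite branches is finite and nonempty. Moreover, for each π ∈ Π there are a field a and infinite sets Y, Z ⊆ T such that:*

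1. *ya lies on π for every y ∈ Y;*
2. *za ∈ K for every z ∈ Z;*
3. *each y ∈ Y is locked with only finitely many z ∈ Z.*

*Proof.*

**Case 1: (C1) fails.** Let a be recurrent on two distinct rays, and let T consist of their nonempty prefixes. For either ray π, let Y consist of its prefixes beyond the point of divergence that are followed by a. Define Z in the same way on the other ray. Elements of Y and Z are incomparable under the prefix order, so they are not locked.

**Case 2: (C1) holds and (C2) fails.** Let a occur twice in vᵢ, and let T consist of the nonempty prefixes of πᵢ. Let Y and Z be the two classes that precede these occurrences. Apply Lemma 2(b).

**Case 3: (C1) holds and (C3) fails.** Take a cycle of the graph in (C3). Let T consist of the reference paths that are prefixes or hairs of rays on this cycle. Its infinite branches are exactly those rays.

For πⱼ on the cycle, take the cycle's edge i → j. Choose a field a that is recurrent on πⱼ and ends infinitely many hairs of πᵢ. Put

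Y = {y : ya is a spine path of πⱼ},  Z = {z : za is a hair of πᵢ}.

If i ≠ j, elements of Y and Z are incomparable. If i = j, suppose that z ∈ Z is longer than y ∈ Y and locked with it. Then z = ys with ys^ω = πⱼ. The word s begins with a, so za lies on πⱼ. This is impossible for a hair. ∎

**Lemma 11.** *If the traversal has a cover, K is a comb.*

*Proof.* Suppose not, and take T and Π from Lemma 10. Let H_N be the tree heap of the paths of T of length at most N.

Choose n₀ so that, for each π ∈ Π, the associated set Y has r + 1 elements whose lengths are at least 2 and less than n₀. By König's lemma, choose n₁ ≥ n₀ so that every path of T of length n₁ agrees with some π ∈ Π on its first n₀ letters.

*A common initial segment.* For N ≥ n₁, let t be the first moment at which the run on H_N claims a cell in(w) with w ∈ T and |w| = n₁. Such cells lie in the footprint, so t exists.

To claim in(w′f), an activation must know w′. If w′ is inner, Lemma 8 shows that in(w′) was claimed earlier. Thus the cells along any path of the tree are claimed in order. It follows that no location of length n₁ or more is known by time t. All reads until then have receivers of length less than n₁, and the heaps H_N agree on those. Hence the run up to t is the same for all N ≥ n₁.

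Let D be the number of activations open at t, and call these activations *old*. Choose π ∈ Π agreeing with w on its first n₀ letters, and take its a, Y and Z. There are distinct inner locations y₀, …, y_r ∈ Y such that each yⱼa is a prefix of w. Both in(yⱼ) and (yⱼ, a) have been claimed by time t. None of these choices depends on N.

*A pair that no activation sees.* Choose N so large that Z has more than Dh elements z with n₁ ≤ |z| ≤ N that are locked with no yⱼ. In the run on H_N, one of them, z, is not used by any old activation.

The cell (z, a) is claimed after t, and not by an old activation. It is therefore claimed within a child B of an old activation, where B is opened after t. The location z is not an argument of B, since the parent of B does not use it. By Lemma 8, in(z) is claimed within B. So nothing knows z before B is opened, and when (z, a) is claimed, only activations within B know z.

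Some yⱼ is not among the at most r arguments of B. The cell in(yⱼ) was claimed before B was opened. By Lemma 8, no activation within B knows yⱼ. Thus (yⱼ, a) and (z, a) are both claimed while no activation knows both locations. This contradicts Lemma 9. ∎

### C.3 Stratified Specifications

**Lemma 12.** *If the traversal has a stratified cover, K is thin.*

*Proof.* By Lemma 11, (C1) holds. Suppose that K is not thin. By Lemma 2(c), some K/c either has infinitely many elements in each of two classes, or has infinitely many elements that lie on no ray.

In both cases, for every n there are disjoint sets Z₁, Z₂ ⊆ K/c, each of n paths of length at least 2, such that no pair in Z₁ × Z₂ is locked. In the first case, use Lemma 2(b). In the second, choose 2n paths on no ray whose lengths differ pairwise by more than m. By Lemma 1(a), they are pairwise incomparable.

Put Z = Z₁ ∪ Z₂, and consider the run on the tree heap of the nonempty prefixes of Z. For z ∈ Z, let t_z be the moment at which (z, c) is claimed. A *reader* of z is an activation that reads in(z). Applying Lemma 3 to the activation that claims in(z) shows that z has at most M readers.

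*Claim. For each activation A, there are at most κ = r + Mh elements z ∈ Z such that A knows z by time t_z.*

At most r such elements are arguments of A. Let z be another one. Then A reads in(z) before t_z, so in(z) is claimed within A.

Start from the activation that claims (z, c), and move upward to the first activation A′ that does not have z as an argument. This may be the starting activation. Then A′ uses z, so it reads in(z). By Lemma 3(a), in(z) is claimed within A′. Hence A and A′ lie on one branch of the activation tree.

The activation A′ stays open from the claim of in(z) until t_z, and A performs a read during that interval. So A is not a proper ancestor of A′. Thus A′ is A or an ancestor of A, and it reads a cell claimed within A. By Lemma 3(b), there are at most M possibilities for A′. Each uses at most h locations, which proves the claim.

*Counting pairs.* Take a pair from Z₁ × Z₂, and name its members y and z so that t_y < t_z. By Lemma 9, some activation knows both by time t_z. Choose such an activation A nearest to the top. The two locations are not both arguments of A, since otherwise its parent would know both. So one of the following cases applies.

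**Case 1: A is a reader of y.** There are 2n choices for y and at most M choices for A. By the claim, there are then at most κ choices for z.

**Case 2: y is an argument of A, and A is a reader of z.** There are 2n choices for z, at most M choices for A, and at most r choices for y.

Therefore n² ≤ 2nM(κ + r), which fails for large n. ∎

## D Proofs of the Theorems

*Proof of Theorem 1.* Lemma 7 gives (1) ⇒ (2), and Lemma 4 gives (2) ⇔ (3). Exact specifications are covers, so (2) ⇒ (4). Lemma 11 gives (4) ⇒ (1). ∎

*Proof of Theorem 2.* Lemma 5 gives (1) ⇒ (2). Plain specifications are stratified, so (2) ⇒ (3). Lemma 12 gives (3) ⇒ (1). ∎

*Proof of Theorem 3.* Use the nondeterministic automaton of Section 3.1, and let n be its number of states. By König's lemma, the rays are the labels of its infinite runs.

Condition (C1) fails exactly when, for some field a, two infinite runs with different labels both read a infinitely often. For each a, this is an emptiness test for a product Büchi automaton with O(n²) states. If (C1) fails, K is not a comb, and by Lemma 2(c) it is not thin.

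Suppose (C1) holds. For each field on a reachable cycle, find a lasso whose loop reads that field and whose stem and loop have length at most n. By (C1), the labels of these lassos are all the rays. Two such labels that agree on their first n + n² letters are equal. We can therefore take L = n + n², compute the words uᵢ and vᵢ, and test (C2) directly.

Build a deterministic automaton from the prefix tree of the uᵢ by attaching a cycle labelled vᵢ at each uᵢ. Add one sink for the words leaving each cycle, and one for the words leaving the tree. Its product with the automaton for K gives polynomial-size automata for:

- the hairs of πᵢ that end in a given field;
- the elements of K/c in a given class;
- the elements of K/c in no class.

Finiteness of each of these languages is a cycle test. These tests decide (C3) and, by Lemma 2(c), thinness. ∎
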